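\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Optimal Label Embedding for Arbitrary Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label embedding replaces a prediction problem over $C$ labels with regression onto $n$-dimensional vectors. For the 0-1 loss, low-coherence embeddings are known to have irreducible error $O(\sqrt{\log C/n})$. We determine how large $n$ must be for every bounded loss. Up to a factor $\log C$ and a polynomial in the inverse accuracy, the answer is the number of independent labels needed to choose a good action when there are no features. The upper bound comes from a random, heavy-tailed embedding that depends on neither the loss nor the data, and it takes the form of an excess risk bound with no noise condition. The lower bound holds for embeddings and decoders that are chosen with full knowledge of the data distribution and have infinite precision. In two cases we find the dimension needed for irreducible error $\varepsilon$ up to constants. It is $\Theta(\varepsilon^{-1}\log C)$ for classification, and $\Theta(\varepsilon^{-2}\log K\log C)$ for the hardest losses with $K$ actions. The lower bounds rest on a masking lemma: one noise distribution limits the information passed by all $n$-dimensional linear maps simultaneously.
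\end{abstract}

\section{Introduction}

In supervised prediction, a learner observes feature-label pairs and must produce a rule that assigns an action to each new feature vector. A loss function scores the action against the true label. If labels are represented by one-hot vectors, least squares regression estimates the class posterior, and a good action for any loss can be read off from it. The price is one output per label, which is prohibitive when the labels are products in a catalogue, sets, rankings or sentences.

\emph{Label embedding} reduces this price by regressing on vectors $g_1,\dots,g_C$ of dimension $n\ll C$. The vectors may be random \citep{hsu} or trained with the model \citep{weston}. Some excess risk then remains even when the regression is solved perfectly. For the 0-1 loss, \citet{zs} bound this \emph{irreducible error} by twice the coherence of the embedding matrix, which can be made $O(\sqrt{\log C/n})$. They also show that it vanishes under Massart noise when the coherence is small enough.

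That analysis leads to two questions. The first is whether the trade-off between dimension and error can be improved, in particular by learning the embedding. Existing lower bounds for convex surrogates do not answer this, because they fix the surrogate first and then choose a distribution against it. The second is which losses admit a short embedding at all. Coherence lets one recover the large entries of the posterior. For a loss such as edit distance, every entry may be tiny while the choice of action still matters.

This paper answers both questions. We construct a random embedding whose regression function contains independent \emph{samples} from the posterior, at a cost of about $\log C$ dimensions per sample. A decision that can be made from $m$ labels can therefore be made from about $m\log C$ regression outputs (Theorem~\ref{thm:upper}). For example, every bounded loss between binary strings of length $\ell$ has an embedding of dimension $O(\ell^2)$ at any fixed accuracy, and the loss need not be known during training. Conversely, a decision that can be made from $n$ outputs of a learned embedding can be made from about $n$ labels (Theorem~\ref{thm:converse}). Embedding dimension is thus characterized by sample complexity. Finally, we obtain the exact order of the dimension for classification and for the hardest losses, where the oblivious construction is within a constant factor of the best learned embedding (Theorem~\ref{thm:sharp}).

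\section{Related work}

We discuss work on low-dimensional surrogates, and then the tools from sketching and information theory on which we build.

\subsection{Low-dimensional surrogates}

\textbf{Classification.} Besides the coherence bound of \citet{zs}, \citet{hsu} use compressed sensing to embed sparse label vectors. \citet{mach} use the Count-Min sketch of \citet{cm}. The upper bound in Theorem~\ref{thm:sharp}(a) is the standard Count-Min guarantee, and our contribution there is the lower bound. \citet{nueve} identify sets of posteriors on which a polytope embedding is calibrated.

\textbf{General losses.} \citet{rat} give a calibrated least squares surrogate whose dimension is the rank of the loss matrix. \citet{osokin} and \citet{strum} study the constants in excess risk bounds for quadratic surrogates, the latter allowing inconsistency. \citet{jaccard} shows that exact calibration for the Jaccard loss requires exponential dimension, and uses MinHash to obtain approximate calibration in polynomial dimension. Our construction uses no structure in the loss.

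\textbf{Lower bounds.} \citet{ra} and \citet{ffw} bound the dimension of a convex surrogate that must work for all distributions. \citet{cmw} prove related bounds for reductions to convex optimization, and show that randomness can lower the dimension of a representation. Our lower bounds concern linear embeddings only, but they allow the embedding to be random or to depend on the distribution.

\subsection{Sketching and information}

\textbf{Sampling from a linear sketch.} Our embedding is a form of precision sampling \citep{ako,jst}, in which coordinates are divided by uniform random variables and a dominant one is recovered. \citet{jw} duplicate coordinates so that failure is nearly independent of the sampled index. We obtain this independence from a Poisson process, in the spirit of \citet{astar}, and use a recovery rule that is stable under arbitrary regression error.

\textbf{Lower bounds for real measurements.} Lower bounds for sparse recovery usually discretize the sketch \citep{dipw} or add Gaussian noise \citep{pw}. For randomized non-adaptive recovery of the unit ball of $\ell_1^C$ in $\ell_\infty$ at small constant error, \citet{knw} prove that order $\sqrt{\log C}$ real measurements are needed. An $\ell_\infty$ estimate yields an approximate mode, so Theorem~\ref{thm:sharp}(a) improves this to order $\varepsilon^{-1}\log C$ at error $\varepsilon$.

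\textbf{Information theory.} Choosing additive noise to minimize mutual information is classical \citep{dc}. To our knowledge, the version in Lemma~\ref{lem:mask}, which holds for all linear maps at once, is new. We combine it with the information-theoretic generalization bound of \citet{rz} and \citet{xr}.

\section{Label embedding for arbitrary losses}\label{sec:main}

Let $\cY=\{1,\dots,C\}$ with $C\ge2$, and let $\Delta$ be the simplex of distributions on $\cY$. A distribution $P$ of $(X,Y)$ on $\cX\times\cY$ has posterior $\eta:\cX\to\Delta$. Logarithms are natural, $\norm{\cdot}$ is the Euclidean norm, and $I(\cdot\,;\cdot)$ is mutual information.

Section~\ref{sec:problem} states the problem, Section~\ref{sec:algo} describes the embedding, and Section~\ref{sec:bound} gives its excess risk bound. Sections~\ref{sec:lower} and~\ref{sec:sharp} contain the lower bounds. Table~\ref{tab:notation} lists the notation, and all proofs are in the appendix.

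\begin{table}[ht]
\centering
\caption{Notation for Section~\ref{sec:main}.}\label{tab:notation}
\begin{tabular}{clcl}
\toprule
Symbol & Meaning & Symbol & Meaning\\
\midrule
$C$, $K$ & Numbers of labels and actions & $G$, $\beta$ & Embedding matrix and decoder\\
$\cE_{L,P}$ & Excess target risk & $\cS_{G,P}$ & Excess surrogate risk\\
$e_L(n)$ & Best irreducible error in dimension $n$ & $s_L(m)$ & Minimax regret from $m$ labels\\
$n_L(\varepsilon)$ & Embedding dimension & $m_L(\varepsilon)$ & Sample complexity\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Problem statement}\label{sec:problem}

A \emph{loss} is a function $L:\cA\times\cY\to[0,1]$, where $\cA$ is a set of $K\ge2$ actions. For $p\in\Delta$, write $L(a,p)=\sum_yp_yL(a,y)$, and define the regret $r(a,p)=L(a,p)-\min_{a'}L(a',p)$. A possibly randomized rule $h:\cX\to\cA$ has excess target risk $\cE_{L,P}(h)=\EE\, r(h(X),\eta(X))$.

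An embedding is a matrix $G\in\RR^{n\times C}$ with columns $g_y$. A complex embedding counts as a real one of twice the dimension. The surrogate loss $\frac12\norm{f(x)-g_y}^2$ has risk minimizer $f_G(x)=G\eta(x)$, and the excess surrogate risk of $f:\cX\to\RR^n$ is
\[
\cS_{G,P}(f)=\tfrac12\EE\norm{f(X)-f_G(X)}^2 .
\]
A \emph{decoder} is any measurable, possibly randomized, map $\beta:\RR^n\to\cA$.

\begin{definition}
The \emph{irreducible error} of $G$ under $P$ is $\inf_\beta\cE_{L,P}(\beta\circ f_G)$. Set
\[
e_L(n)=\sup_P\ \inf_{G\in\RR^{n\times C}}\ \inf_\beta\ \cE_{L,P}(\beta\circ f_G),
\]
where the supremum covers all feature spaces. The \emph{embedding dimension} $n_L(\varepsilon)$ is the least $n\ge1$ with $e_L(n)\le\varepsilon$.
\end{definition}

Both $G$ and $\beta$ are chosen after $P$. A lower bound on $n_L$ therefore applies to random embeddings, to embeddings built from side information, and to every way of training them. It also limits softmax cross-entropy on top of a layer of width $n$ with output weights $G$. Up to an additive constant, the conditional risk of that loss depends on $\eta(x)$ only through $G\eta(x)$, and hence so does its set of minimizers.

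We compare $n_L$ with a quantity that involves neither features nor embeddings.

\begin{definition}
Let $s_L(m)=\min_A\max_{p\in\Delta}\EE\, r(A(Y_1,\dots,Y_m),p)$, where the $Y_i$ are i.i.d.\ from $p$ and $A$ ranges over randomized maps $\cY^m\to\cA$. The \emph{sample complexity} $m_L(\varepsilon)$ is the least $m\ge1$ with $s_L(m)\le\varepsilon$.
\end{definition}

The standard bounds for empirical risk minimization give
\begin{equation}\label{eq:erm}
s_L(m)\le\min\Bigl\{\sqrt{\log K/(2m)},\ \sqrt{C/m}\Bigr\}.
\end{equation}

\subsection{Learning algorithm}\label{sec:algo}

Fix $m\ge1$ and $\delta\in(0,1)$, and put
\[
B=400m+1600\lceil\log(2/\delta)\rceil,\qquad D=\lceil CB/\delta\rceil,\qquad n_0=\lfloor64\log D\rfloor+1 .
\]
Take an $n_0\times D$ matrix with unit columns and coherence at most $1/4$, meaning that distinct columns have inner product at most $1/4$ in absolute value. By Hoeffding's inequality, a normalized random sign matrix qualifies with positive probability. Let $\cV$ be the set of $2D$ \emph{codewords} formed by the columns and their negatives.

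The embedding stacks $B$ independent blocks of $n_0$ rows. In each block, every label $y$ receives a Poisson number of \emph{atoms}, with mean one. Each atom carries a uniform $U\in(0,1)$ and a uniform $v\in\cV$, and all these choices are independent. The block of $g_y$ is
\[
\sum_{\text{atoms }(U,v)\text{ of }y}\frac vU .
\]

To read a block $u\in\RR^{n_0}$, draw a threshold $t$ uniformly from $[2,3]$ and consider the scores
\[
\sigma_v(u)=\ip{v,u}-0.8\norm{u},\qquad v\in\cV .
\]
At most one score is positive, and it belongs to the codeword nearest to $u$. If $\sigma_v(u)>t$ and exactly one atom of the block carries $v$, the reading is the label of that atom. Otherwise the reading is $\bot$.

\begin{algorithm}[ht]
\caption{Label embedding for an arbitrary loss.}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input}: data $\{(x_i,y_i)\}$, parameters $m,\delta$, a regression algorithm, a rule $A:\cY^m\to\cA$.
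\STATE Draw $G$ as above and fit $f$ to the pairs $(x_i,g_{y_i})$.
\STATE At a test point $x$, read the $B$ blocks of $f(x)$ with fresh independent thresholds.
\STATE {\bfseries Return}: $A$ applied to the first $m$ readings other than $\bot$, or a fixed action if there are fewer.
\end{algorithmic}
\end{algorithm}

The loss enters Algorithm~\ref{alg:main} only in its last line. Let $\beta$ be the decoder given by lines 3 and 4 when $A$ attains $s_L(m)$.

\subsection{Excess risk bound}\label{sec:bound}

\begin{theorem}\label{thm:upper}
The random matrix $G$ has $n=Bn_0=O\bigl((m+\log(1/\delta))\log(Cm/\delta)\bigr)$ rows. For every loss $L$ and every distribution $P$,
\[
\EE_G\,\cE_{L,P}(\beta\circ f_G)\le s_L(m)+\delta .
\]
Moreover, for every realization of $G$ and every measurable $f:\cX\to\RR^n$,
\[
\cE_{L,P}(\beta\circ f)\le\cE_{L,P}(\beta\circ f_G)+6\sqrt{B\,\cS_{G,P}(f)} .
\]
\end{theorem}

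Together with \eqref{eq:erm}, the theorem shows that every loss satisfies
\begin{equation}\label{eq:general}
n_L(\varepsilon)=O\bigl(\varepsilon^{-2}\log K\,\log(C/\varepsilon)\bigr).
\end{equation}

Theorem~\ref{thm:upper} differs from a coherence bound in two ways. The first inequality is an average over $G$, and the columns of $G$ are not normalized. Since $G$ can be rescaled, the meaningful constant in a bound with second term $\kappa\sqrt{\cS_{G,P}(f)}$ is $\kappa^2\,\EE\norm{g_Y}^2$. The next result bounds this constant and shows that neither difference can be avoided. For $C$ a power of two, the \emph{Hadamard loss} has as actions the nonconstant rows of the $C\times C$ Walsh--Hadamard matrix and their negatives, with $L(a,y)=(1-a_y)/2$.

\begin{proposition}\label{prop:needed}
\begin{enumerate}
\item[(a)] For every $P$ and $\rho\in(0,1)$, the matrix of Theorem~\ref{thm:upper} satisfies $\EE_Y\norm{g_Y}^2\le B^2C/\rho^2$ with probability at least $1-2\rho$.
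\item[(b)] For the Hadamard loss there is a $P$ with the following property. If an embedding of any dimension and a decoder satisfy $\cE_{L,P}(\beta\circ f)\le\frac14+\kappa\sqrt{\cS_{G,P}(f)}$ for all $f$, then $\kappa^2\,\EE\norm{g_Y}^2\ge(C-1)/8$.
\item[(c)] For the Hadamard loss, every fixed $G$ with $n\le C/50$ rows has irreducible error at least $1/4$ under some $P$.
\end{enumerate}
\end{proposition}

Our normalized constant is thus $O(B^3C)$ with probability $0.99$, and for general losses the factor $C$ is needed even by the one-hot encoding. Part (c) shows that no condition on $G$ alone, coherence included, can control the error for all losses and all distributions in dimension $o(C)$. For the same loss, \eqref{eq:general} gives dimension $O(\log^2C)$ at any fixed accuracy.

\subsection{Lower bound for learned embeddings}\label{sec:lower}

If $\eta$ takes finitely many values, one generic real coordinate distinguishes them all. A lower bound for learned embeddings must therefore limit the information in a real number, without knowing which linear functional produced it. The following lemma does so.

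\begin{lemma}[Masking]\label{lem:mask}
Let $W$ be a random point of a probability simplex $\Sigma\subset\RR^k$ that takes finitely many values. Let $n\ge1$ and $\tau\in(0,1)$. There is a random point $Z$ of $\Sigma$, independent of $W$, such that
\[
I\bigl(W;\,G((1-\tau)W+\tau Z)\bigr)\le n\log(1/\tau)\qquad\text{for every }G\in\RR^{n\times k}.
\]
If the law of $W$ is invariant under a group of coordinate permutations, the law of $Z$ can be taken invariant too.
\end{lemma}

Apply the lemma with $W$ the empirical distribution of $m$ labels. A good embedding then selects an action that is nearly optimal on the sample while using little information about it, and such an action generalizes.

\begin{theorem}\label{thm:converse}
For every loss $L$ and all $m>n\ge1$,
\[
s_L(m)\le e_L(n)+3\sqrt{\frac{n\log(em/n)}{m}} .
\]
\end{theorem}

\begin{corollary}\label{cor:char}
There are absolute constants $c_1,c_2>0$ such that, for every loss $L$ and every $\varepsilon\in(0,1/2]$,
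\[
\frac{c_1\,\varepsilon^2}{\log(1/\varepsilon)}\,m_L(2\varepsilon)\ \le\ n_L(\varepsilon)\ \le\ c_2\bigl(m_L(\varepsilon/2)+\log(1/\varepsilon)\bigr)\log(C/\varepsilon).
\]
\end{corollary}

In particular, suppose that learned embeddings of dimension $n$ achieve error $\varepsilon$ on every distribution. Then Algorithm~\ref{alg:main} achieves expected error $3\varepsilon$ in dimension $O(n\varepsilon^{-2}\log(1/\varepsilon)\log(C/\varepsilon))$, with an embedding that ignores both the loss and the data. The factor $\varepsilon^2$ in the corollary is needed, since binary classification has $n_L(\varepsilon)=1$ and $m_L(\varepsilon)=\Theta(\varepsilon^{-2})$. The next section shows that the factor $\log C$ is needed as well.

\subsection{Sharp rates}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
The following hold with absolute implied constants.
\begin{enumerate}
\item[(a)] For the 0-1 loss and $C^{-1/2}\le\varepsilon\le1/64$,
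\[
n_L(\varepsilon)=\Theta\bigl(\varepsilon^{-1}\log C\bigr).
\]
\item[(b)] Let $C^{-1/20}\le\varepsilon\le1/128$ and $(\varepsilon^{-2}\log C)^2\le K\le\exp(C^{1/10})$. For all but a fraction $o(1)$ of the loss matrices in $\{0,1\}^{K\times C}$, as $C\to\infty$,
\[
n_L(\varepsilon)=\Theta\bigl(\varepsilon^{-2}\log K\,\log C\bigr).
\]
\end{enumerate}
\end{theorem}

Part (a) settles the trade-off for classification in this range. The best irreducible error that learned embeddings can guarantee is of order $\log C/n$, the square of the coherence bound, and random hashing already attains it. Part (b) shows that \eqref{eq:general} is optimal, and that almost every loss is as hard as the worst one.

\section{Conclusion and future work}

The dimension that label embedding needs is governed by the sample complexity of the underlying decision problem. A low-coherence matrix with heavy-tailed weights turns regression outputs into posterior samples, and so serves every bounded loss. The masking lemma shows that learning the embedding gains little over this in the worst case, and only a constant factor for most losses.

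It remains open to describe the losses for which the factor $\log C$ can be removed. It would also be useful to find the smallest normalized excess risk constant for a given loss and dimension.

\section{Limitations}

The lower bounds are worst-case over $P$, and a learned embedding can be far shorter on a structured distribution. The upper bound requires $P$ and $L$ to be fixed independently of the draw of $G$. Its numerical constants are large, and we report no experiments. We bound dimension and excess risk, but not the amount of training data, and heavy-tailed targets may be harder to fit than one-hot targets. The cost of evaluating $A$ depends on the loss and can be exponential in $\log K$.

\appendix
\section{Proofs}

We prove the results in the order in which they were stated.

\subsection{Proof of Theorem~\ref{thm:upper}}

Each score $\sigma_v$ is $1.8$-Lipschitz. At any $u$, at most one score is positive. Indeed, two positive scores would give $\ip{v+v',u}>1.6\norm u$, whereas distinct codewords satisfy $\norm{v+v'}^2\le2.5<1.6^2$.

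\begin{lemma}\label{lem:stable}
Fix the atoms of a block. If $u$ and $u'$ are read with the same random threshold, the readings differ with probability at most $3.6\norm{u-u'}$.
\end{lemma}
\begin{proof}
The readings can differ only if, for some $v$, exactly one of $\sigma_v(u)$ and $\sigma_v(u')$ exceeds $t$. At most two codewords have a positive score at $u$ or at $u'$. For each of them, $t$ must lie in an interval of length at most $1.8\norm{u-u'}$.
\end{proof}

\begin{lemma}\label{lem:block}
Fix $p\in\Delta$, and let $R$ be the reading of one block of $Gp$. There is a function $R^\circ\in\cY\cup\{\bot\}$ of the atoms and threshold of that block such that
\begin{enumerate}
\item[(i)] conditionally on $R^\circ\ne\bot$, the law of $R^\circ$ is $p$;
\item[(ii)] $\Pr(R^\circ\ne\bot)\ge1/200$;
\item[(iii)] $\Pr(R\ne R^\circ)\le C/(2D)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give an atom $(U,v)$ of label $y$ the \emph{size} $z=p_y/U$. The block of $Gp$ is then $u=\sum zv$, summed over all atoms. Call an atom \emph{large} if $z>1$, and \emph{small} otherwise. Let $R^\circ=R$ if the reading selects a large atom, and let $R^\circ=\bot$ otherwise.

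(i) The atoms form a Poisson process, so the large and small atoms are independent. After the substitution $z=p_y/U$, the triples $(y,z,v)$ of the large atoms have intensity
\[
p\ \otimes\ z^{-2}\mathbf 1_{z>1}\,dz\ \otimes\ \mathrm{Unif}(\cV).
\]
This is a product of probability measures. Hence the number of large atoms is Poisson with mean one. Their labels are i.i.d.\ from $p$ even after conditioning on that number, on all sizes and codewords, and on $t$. These conditioned quantities determine whether a large atom is selected, and which one. This proves (i).

(ii) With probability $e^{-1}/33$ there is exactly one large atom and its size exceeds $33$. Condition on this atom, with size $z$ and codeword $v$. Let $u_0$ be the contribution of the small atoms to $u$. Codewords are independent, centered and of unit norm, so
\[
\EE\norm{u_0}^2=\sum_{y:\,p_y>0}\int_{p_y}^1\frac{p_y^2}{U^2}\,dU\le1 .
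\]
Thus $\norm{u_0}>2$ with probability at most $1/4$. Some small atom carries $v$ with probability at most $C/(2D)\le1/4$. If neither happens, then $\sigma_v(u)\ge0.2z-1.8\norm{u_0}>3$, and the large atom is selected. Therefore $\Pr(R^\circ\ne\bot)\ge1/(66e)>1/200$.

(iii) Suppose a small atom with size $z$ and codeword $v$ is selected, and put $u'=u-zv$. Then $\sigma_v(u')\ge\sigma_v(u)-1.8>0$. Given all sizes and all other codewords, $u'$ is fixed and $v$ is uniform, so this has probability at most $1/(2D)$. The expected number of atoms is $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $x$ and apply Lemma~\ref{lem:block} with $p=\eta(x)$ to each of the $B$ independent blocks. The readings agree with the variables $R^\circ$ in every block, except with probability $BC/(2D)\le\delta/2$. The number of blocks with $R^\circ\ne\bot$ is binomial with mean at least $B/200\ge2m$. By the Chernoff bound, it is less than $m$ with probability at most $e^{-B/1600}\le\delta/2$. Given which blocks these are, their values $R^\circ$ are i.i.d.\ from $p$. Regrets lie in $[0,1]$, so $\EE\,r(\beta(Gp),p)\le s_L(m)+\delta$. Integrating over $x$ proves the first inequality.

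For the second, fix $G$ and decode $f(x)$ and $f_G(x)$ with the same randomness. By Lemma~\ref{lem:stable}, a union bound over the blocks and Cauchy--Schwarz, the two actions differ with probability at most $3.6\sqrt B\,\norm{f(x)-f_G(x)}$. The expectation of this over $X$ is at most $3.6\sqrt{2B\,\cS_{G,P}(f)}\le6\sqrt{B\,\cS_{G,P}(f)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:needed}}

\begin{proof}
(a) Let $\pi$ be the law of $Y$, and ignore labels with $\pi_y=0$. Put $c_y=(\rho/B)\sqrt{\pi_y/C}$, and recall that $\sum_y\sqrt{\pi_y}\le\sqrt C$. Delete every atom of label $y$ with $U<c_y$. The probability that anything is deleted is at most $B\sum_yc_y\le\rho$. After deletion, the expectation of $\sum_y\pi_y\norm{g_y}^2$ is at most $B\sum_y\pi_y/c_y\le B^2C/\rho$. Markov's inequality finishes the proof.

(b) Let $h_1,\dots,h_{C-1}$ be the nonconstant rows. Let $X$ be uniform on the actions $\pm h_k$, with $\eta(x)=(\mathbf 1+x)/C$. The Bayes risk is zero and $Y$ is uniform. The constant predictor $f=G\mathbf 1/C$ has excess target risk $1/2$ under every decoder. The vectors $h_k/\sqrt C$ are orthonormal, so
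\[
\cS_{G,P}(f)=\frac{\sum_k\norm{Gh_k}^2}{2C^2(C-1)}\le\frac{\norm G_F^2}{2C(C-1)}=\frac{\EE\norm{g_Y}^2}{2(C-1)} .
\]
The assumed bound gives $\kappa^2\cS_{G,P}(f)\ge1/16$, and the claim follows.

(c) Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and the rows of $G$. Then $\sum_k\norm{\Pi h_k}^2\le Cn$, so some $h=h_k$ has $\norm{\Pi h}^2\le2n$. The vector $z=h-\Pi h$ satisfies $Gz=0$, $\ip{\mathbf 1,z}=0$ and $\norm{z-h}_1\le\sqrt{2nC}\le C/5$. Let $P$ have two equally likely inputs with posteriors $2z^+/\norm z_1$ and $2z^-/\norm z_1$, where $z^\pm$ are the positive and negative parts of $z$.

The function $f_G$ is the same at both inputs, so the decoded action is independent of the input. Every action $a$ satisfies $\ip{a,|z|}=\ip{a,|z|-\mathbf 1}\le C/5$, and has risk $\frac12-\ip{a,|z|}/(2\norm z_1)$. Playing $h$ at the first input and $-h$ at the second has risk $\frac12-\ip{h,z}/(2\norm z_1)$, and $\ip{h,z}\ge4C/5$. Since $\norm z_1\le6C/5$, the difference is at least $1/4$.
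\end{proof}

\subsection{Proof of the masking lemma}

We use the following consequence of the minimax theorem of \citet{sion}. Let $\{J_\alpha\}$ be any family of real-valued, convex, lower semicontinuous functions on a compact convex subset of a Hausdorff topological vector space, and let $c\in\RR$.
\begin{quote}
$(\ast)$ If every finite convex combination of the $J_\alpha$ has infimum at most $c$, then there is a single point at which all the $J_\alpha$ are at most $c$.
\end{quote}
Sion's theorem gives this for finite families. The general case follows because the sets $\{J_\alpha\le c\}$ are compact and have the finite intersection property.

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
For a Borel probability measure $\zeta$ on $\Sigma$, let $Z\sim\zeta$ be independent of $W$, and put
\[
Z'=(1-\tau)W+\tau Z,\qquad J_G(\zeta)=I(W;GZ').
\]
The set of such measures is convex and weakly compact. The function $J_G$ is bounded by the entropy of $W$. It is a finite weighted sum of relative entropies between measures that depend affinely and weakly continuously on $\zeta$. Relative entropy is jointly convex and weakly lower semicontinuous, so $J_G$ is convex and lower semicontinuous. By $(\ast)$, it suffices to fix matrices $G_1,\dots,G_q$ and positive weights $\lambda_i$ summing to one, and to show that
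\[
\inf_\zeta\sum_i\lambda_iJ_{G_i}(\zeta)\le n\log(1/\tau).
\]

Let $n_i\le n$ be the dimension of the affine hull of $G_i\Sigma$. Let $H_i$ denote differential entropy with respect to Lebesgue measure on that hull. It is $-\infty$ for a law with no density, and we set $H_i=0$ if $n_i=0$. Define
\[
F(\zeta)=\sum_i\lambda_iH_i(G_iZ).
\]
Each $H_i$ is bounded above because $G_i\Sigma$ is bounded. If $\zeta$ is uniform on $\Sigma$, each $G_iZ$ has a bounded density, so $F(\zeta)$ is finite. Hence $\sup F$ is finite.

Given $\xi>0$, choose $\zeta$ with $F(\zeta)\ge\sup F-\xi$. Every $H_i(G_iZ)$ is then finite. Conditionally on $W$, the vector $G_iZ'$ is the image of $G_iZ$ under a homothety of the affine hull with ratio $\tau$. Therefore
\[
J_{G_i}(\zeta)=H_i(G_iZ')-H_i(G_iZ'\mid W)=H_i(G_iZ')-H_i(G_iZ)+n_i\log(1/\tau).
\]
By convexity of $\Sigma$, the law $\zeta'$ of $Z'$ is also a measure on $\Sigma$, so $F(\zeta')\le F(\zeta)+\xi$. Summing with the weights $\lambda_i$ gives $\sum_i\lambda_iJ_{G_i}(\zeta)\le\xi+n\log(1/\tau)$, as required.

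Finally, if a permutation matrix $Q$ preserves the law of $W$, then $J_G(Q\zeta)=J_{GQ}(\zeta)$. By convexity of $J_G$, averaging $\zeta$ over a group of such matrices preserves the bound.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:converse} and Corollary~\ref{cor:char}}

We use Theorem~1 of \citet{xr} for losses in $[0,1]$. If $S$ consists of $m$ i.i.d.\ labels from $p$, with empirical distribution $\hat p$, and $a$ is a random action, then
\begin{equation}\label{eq:xr}
\EE\bigl[L(a,p)-L(a,\hat p)\bigr]\le\sqrt{I(S;a)/(2m)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Randomized rules $A$ form a compact convex set, and the expected regret at each $p$ is affine in $A$. By $(\ast)$, it suffices to find, for each finitely supported prior on $p$, a rule whose average regret obeys the bound up to an arbitrary $\xi>0$.

Draw $p$ from the prior and then draw $S$. Apply Lemma~\ref{lem:mask} with $W=\hat p$ and $\tau=\sqrt{n/m}$, and put $p'=(1-\tau)\hat p+\tau Z$. Let $P$ be the distribution with feature $X=p'$ and posterior $\eta(x)=x$. By the definition of $e_L(n)$, there are $G$ and $\beta$ such that $a=\beta(Gp')$ satisfies $\EE\,r(a,p')\le e_L(n)+\xi$. Since $Z$ is drawn independently of $(p,S)$, the action $a$ is a randomized function of $S$. This is our rule.

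Let $a^*$ be an optimal action for $p$. As $\EE L(a^*,\hat p)=\EE L(a^*,p)$,
\[
\EE\,r(a,p)=\EE\bigl[L(a,p)-L(a,\hat p)\bigr]+\EE\bigl[L(a,\hat p)-L(a^*,\hat p)\bigr].
\]
The variables $(p,S)\to\hat p\to Gp'\to a$ form a Markov chain, so
\[
I(S;a\mid p)\le I(\hat p;Gp')\le n\log(1/\tau).
\]
By \eqref{eq:xr} and Jensen's inequality, the first term is at most $\sqrt{n\log(1/\tau)/(2m)}$. Replacing $\hat p$ by $p'$ changes the loss of any action by at most $\tau$, so the second term is at most $e_L(n)+\xi+2\tau$. It remains to note that $2\tau+\frac\tau2\sqrt{\log(m/n)}\le3\tau\sqrt{\log(em/n)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
For the left inequality, apply Theorem~\ref{thm:converse} with $n=n_L(\varepsilon)$ and $m=\lceil cn\varepsilon^{-2}\log(1/\varepsilon)\rceil$. For a large absolute constant $c$, this gives $s_L(m)\le2\varepsilon$.

For the right inequality, apply Theorem~\ref{thm:upper} with $m=m_L(\varepsilon/2)$ and $\delta=\varepsilon/2$. For each $P$, some realization of $G$ has error at most $\varepsilon$. By \eqref{eq:erm} we have $m\le\lceil4C/\varepsilon^2\rceil$, so $\log(Cm/\delta)=O(\log(C/\varepsilon))$.
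\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Both lower bounds follow from the next lemma. Suppose a posterior can favor $N$ independently chosen actions at once. After masking, the embedding reveals only $O(n/N)$ nats about a typical one of them. Averaging eight such posteriors that share one favored action makes that action the clear winner, and multiplies the information by at most eight. Write $[b]=\{1,\dots,b\}$.

\begin{lemma}\label{lem:plant}
Let $b\ge\max\{N,400\}$, $\gamma>0$ and $c_0\in\RR$. Let $a_{ij}$, for $i\in[N]$ and $j\in[b]$, be distinct actions. Suppose that for every $\theta\in[b]^N$ there is $p_\theta\in\Delta$ such that every action $a$ satisfies
\[
\Bigl|L(a,p_\theta)-c_0+\gamma\,\mathbf 1\bigl[a\in\{a_{1\theta_1},\dots,a_{N\theta_N}\}\bigr]\Bigr|\le\gamma/16 .
\]
If $e_L(n)\le\gamma/64$, then $n\ge N\log b/17$.
\end{lemma}

\begin{proof}
\emph{The mask.} Let $\Sigma$ be the simplex of distributions on $[b]^N$, with vertices $e_\theta$. Let $T$ be the linear map with $Te_\theta=p_\theta$. Apply Lemma~\ref{lem:mask} with $\tau=1/2$ and $W=e_\theta$ for uniform $\theta$. Take the law of $Z$ invariant under permuting the values in $[b]$ separately in each of the $N$ positions. For any $G\in\RR^{n\times C}$, the matrix $GT$ has $n$ rows. Since the $\theta_i$ are independent,
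\begin{equation}\label{eq:share}
\sum_{i=1}^NI\bigl(\theta_i;GT(e_\theta+Z)\bigr)\le I\bigl(\theta;GT(e_\theta+Z)\bigr)\le n\log2 .
\end{equation}

\emph{The distribution.} Draw $(i,j)$ uniformly from $[N]\times[b]$. Given $(i,j)$, draw $\theta^1,\dots,\theta^8$ independently and uniformly subject to $\theta^l_i=j$, and draw independent copies $Z^1,\dots,Z^8$ of $Z$. Put
\[
\mu=\frac1{16}\sum_{l=1}^8\bigl(e_{\theta^l}+Z^l\bigr),\qquad p=T\mu .
\]
Let $P$ have feature $X=p$ and posterior $\eta(x)=x$. It does not depend on $G$.

\emph{Information.} The vector $Gp$ is a function of the eight vectors $GT(e_{\theta^l}+Z^l)$, which are independent given $(i,j)$. Given $i$, each of them has the same joint law with $j$ as $GT(e_\theta+Z)$ has with $\theta_i$. By \eqref{eq:share}, for every $G$,
\begin{equation}\label{eq:info}
I(j;Gp\mid i)\le\frac{8n\log2}{N} .
\end{equation}

\emph{The margin.} Let $\mu_{i'j'}$ be the mass that $\mu$ gives to $\{\theta:\theta_{i'}=j'\}$. By linearity, $L(a_{i'j'},p)$ is within $\gamma/16$ of $c_0-\gamma\mu_{i'j'}$, and the loss of any remaining action is within $\gamma/16$ of $c_0$. We always have $\mu_{ij}\ge1/2$.

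Given $(i,j)$, and for $(i',j')\ne(i,j)$, the variable $16\mu_{i'j'}$ is a sum of sixteen independent variables in $[0,1]$. Each has mean at most $1/b$; for the terms $Z^l$ this follows from invariance. The Chernoff bound gives $\Pr(\mu_{i'j'}\ge1/4)\le(4e/b)^4$. There are at most $b^2$ pairs, and $(4e)^4/b^2\le1/8$. So with probability at least $7/8$, every action other than $a_{ij}$ has regret at least $\gamma/4-\gamma/8=\gamma/8$.

\emph{Conclusion.} If $e_L(n)\le\gamma/64$, some $G$ and $\beta$ have expected regret at most $\gamma/32$ under $P$. Then $\beta(Gp)\ne a_{ij}$ with probability at most $1/8+1/4<1/2$. Fano's inequality gives
\[
I(j;Gp\mid i)\ge\tfrac12\log b-\log2\ge\tfrac13\log b .
\]
Combining this with \eqref{eq:info} yields $n\ge N\log b/(24\log2)\ge N\log b/17$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
For the lower bound, take $N=\lfloor1/(64\varepsilon)\rfloor$, $b=\lfloor C/N\rfloor$ and $\gamma=1/N$. Then $N\ge1/(128\varepsilon)$, $\varepsilon\le\gamma/64$ and $b\ge32\sqrt C\ge\max\{N,400\}$. Choose distinct labels $a_{ij}$, and let $p_\theta$ be uniform on $\{a_{1\theta_1},\dots,a_{N\theta_N}\}$. The hypothesis of Lemma~\ref{lem:plant} holds with $c_0=1$ and zero error, so $n_L(\varepsilon)=\Omega(\varepsilon^{-1}\log C)$.

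For the upper bound, hash the labels into $\lceil4/\varepsilon\rceil$ buckets, independently $\lceil\log_2(2C/\varepsilon)\rceil$ times. Let $g_y$ concatenate the one-hot codes of the buckets of $y$, so that $Gp$ lists the bucket masses. Estimate $p_y$ by the smallest mass among the buckets of $y$. Each such mass is at least $p_y$, and by Markov's inequality it exceeds $p_y+\varepsilon/2$ with probability at most $1/2$. Except with probability $\varepsilon/2$, every estimate therefore lies in $[p_y,p_y+\varepsilon/2]$. The label with the largest estimate has expected regret at most $\varepsilon$, and for each $P$ some choice of hash functions does as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
The upper bound is \eqref{eq:general}. For the lower bound, write $L(a,y)=(1-M_{ay})/2$, where the $M_{ay}$ are independent uniform signs. Put
\[
\alpha=128\varepsilon,\qquad\gamma=\alpha/2,\qquad N=\Bigl\lfloor\frac{\log C}{4\alpha^2}\Bigr\rfloor,\qquad b=\lfloor K/N\rfloor .
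\]
The assumptions give $\alpha\le1$, $N=\Theta(\varepsilon^{-2}\log C)$ and $b\ge\sqrt K\ge\max\{N,400\}$. Fix distinct actions $a_{ij}$, and let $\chi_\theta(a)$ be the indicator appearing in Lemma~\ref{lem:plant}. Define the Riesz products
\[
w_\theta(y)=\prod_{i=1}^N\bigl(1+\alpha M_{a_{i\theta_i}y}\bigr)\ge0 .
\]
For each $y$, independence of the signs gives
\[
\EE\,w_\theta(y)=1,\qquad\EE\,w_\theta(y)M_{ay}=\alpha\chi_\theta(a),\qquad\EE\,w_\theta(y)^2=(1+\alpha^2)^N\le C^{1/4}.
\]

Let $\xi=\alpha/100$, $\Lambda=C^{1/4}/\xi$ and $\bar w_\theta=\min\{w_\theta,\Lambda\}$. Then $\EE(w_\theta-\bar w_\theta)\le\EE w_\theta^2/\Lambda\le\xi$. The columns of $M$ are independent, so by Hoeffding's inequality each of the inequalities
\[
\Bigl|\frac1C\sum_y\bar w_\theta(y)-1\Bigr|\le2\xi,\qquad
\Bigl|\frac1C\sum_y\bar w_\theta(y)M_{ay}-\alpha\chi_\theta(a)\Bigr|\le2\xi
\]
fails with probability at most
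\[
2\exp\Bigl(-\frac{C\xi^2}{2\Lambda^2}\Bigr)=2\exp\bigl(-\sqrt C\,\xi^4/2\bigr)\le2\exp\bigl(-C^{3/10}/2\bigr).
\]
There are at most $2K^{N+1}$ such inequalities, and $(N+1)\log K=O(C^{1/5}\log C)$. So all of them hold with probability $1-o(1)$.

On this event, let $p_\theta$ be proportional to $\bar w_\theta$. Then
\[
\Bigl|\sum_yp_\theta(y)M_{ay}-\alpha\chi_\theta(a)\Bigr|\le\frac{4\xi}{1-2\xi}\le\frac{\alpha}{20},
\]
so $L(a,p_\theta)$ is within $\gamma/20$ of $\frac12-\gamma\chi_\theta(a)$. Since $\varepsilon=\gamma/64$, Lemma~\ref{lem:plant} gives $n_L(\varepsilon)\ge N\log b/17=\Omega(\varepsilon^{-2}\log K\log C)$.
\end{proof}

\end{document}
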